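\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ns}{n_{\mathrm{s}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\Fnorm}[1]{\lVert #1\rVert_{\mathrm{F}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\colspan}{colspan}
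\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\title{Quasi-Optimal Symplectic Model Order Reduction\\ beyond Orthonormal Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large Hamiltonian systems can be reduced without losing their structure by projection onto a symplectic reduced-order basis (ROB). The Proper Symplectic Decomposition (PSD) asks for the ROB with the least squared projection error on given snapshots. Buchfink, Bhatt and Haasdonk proved that the Complex SVD solves this problem among orthonormal ROBs, that is, among symplectic projections of norm one. We extend this result to projections of norm at most $\kappa$, for every $\kappa\ge1$. A Hermitian eigenvalue problem yields nested symplectic spaces with projection norm at most $\kappa+1$. Their PSD error is at most $C(\kappa)\le 1+\kappa/2$ times that of any ROB of the same size with projection norm at most $\kappa$, and $C(1)=1$. The factor depends neither on the snapshots nor on any dimension, and it is the exact worst-case factor of the method. Neither the Complex SVD nor the PSD SVD-like decomposition admits a finite factor for any $\kappa>1$. We also prove that no method with nested spaces, whatever its cost, can improve $C(\kappa)$ by more than a factor $9/4$.
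\end{abstract}

\section{Introduction}

Fine discretizations of waves, elastic bodies and other conservative processes lead to Hamiltonian systems with very many unknowns. When such a system has to be solved repeatedly, model order reduction (MOR) replaces it by a small surrogate. Symplectic MOR \cite{PM,MH} ensures that the surrogate is again Hamiltonian. It needs a symplectic reduced-order basis (ROB), and the associated projection is in general oblique.

The Proper Symplectic Decomposition (PSD) of Peng and Mohseni \cite{PM} selects the ROB by minimizing the squared error of this projection on a set of snapshots. Building on \cite{PM}, Buchfink, Bhatt and Haasdonk \cite{BBH} proved that the Complex SVD is optimal among symplectic ROBs with orthonormal columns. They also showed that with twice as many columns it is at least as accurate as any symplectic ROB. To leave the orthonormal class, they introduced a method based on the SVD-like decomposition of Xu \cite{Xu}, derived a formula for its error and asked whether it is globally optimal.

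Later work has followed three routes; see also the survey \cite{HPR}. Globally optimal ROBs are known for canonizable linear systems with periodic solutions \cite{BGH}. Riemannian methods \cite{BZ,GSS,JZ} search among all symplectic ROBs, but they are local. Randomized versions of the Complex SVD \cite{HBHRF,HHF} have error bounds relative to the best orthonormal, symplectic ROB. We know of no earlier method whose error is bounded, for arbitrary snapshots, by a data-independent multiple of the error of non-orthonormal ROBs of the same size. This is so even if the competing ROBs are required to be almost orthonormal.

In the present paper, we grade symplectic ROBs by the norm $\kappa$ of their projection, so that the orthonormal class corresponds to $\kappa=1$. For a snapshot matrix $X$ and the Poisson matrix $\J$, we generate ROBs from the Hermitian matrix
\[
X^\T X+\iu\gamma\,X^\T\J X,\qquad \gamma\ge1 .
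\]
Our main result, Proposition~\ref{prop:main}, states that an explicit choice of $\gamma\le\kappa+1$ is quasi-optimal among all ROBs with projection norm at most $\kappa$, with the factor
\begin{equation}\label{eq:C}
C(\kappa)=\begin{cases}1+\sqrt{1-\kappa^{-2}},&1\le\kappa\le\sqrt2,\\ 1+\kappa/2,&\kappa\ge\sqrt2.\end{cases}
\end{equation}
No additional columns and no assumptions on $X$ are needed. The optimality theorem of \cite{BBH} is the case $\kappa=1$, and their doubling result is the endpoint of Corollary~\ref{cor:extra}. Linear growth in $\kappa$ turns out to be unavoidable for every method with nested reduced spaces.

The paper has the following structure. Section~\ref{sec:mor} collects the geometry of symplectic projections. The new basis generation technique is defined and analysed in Section~\ref{sec:psd}. Section~\ref{sec:ex} contains examples for the existing methods and the proofs of sharpness. Section~\ref{sec:end} concludes.

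\section{Symplectic model reduction}\label{sec:mor}

We write $A^*$ for the conjugate transpose and $A\preceq B$ if $B-A$ is positive semidefinite. Orthogonality is Euclidean unless stated otherwise, and $e_j$ is the $j$-th unit vector.

\subsection{Symplectic subspaces and reduced Hamiltonian systems}

The phase space $\R^{2n}$ carries the form $(u,v)\mapsto u^\T\J v$, where
\[
\J=\J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
The matrix $\iu\J$ is Hermitian and unitary. Its eigenvalues $\pm1$ both have multiplicity $n$, and
\begin{equation}\label{eq:ab}
(a-\iu b)^*\,\iu\J\,(a-\iu b)=2a^\T\J b\qquad\text{for }a,b\in\R^{2n}.
\end{equation}

\begin{Definition}[Symplectic ROB and projection]
A matrix $V\in\R^{2n\times2k}$ is a symplectic ROB if $V^\T\J V=\J_{2k}$. Its symplectic inverse is $V^+=\J_{2k}^\T V^\T\J$. We call $\cV=\colspan(V)$ a symplectic subspace and $P_\cV=VV^+$ its symplectic projection. The orthogonal projection onto $\cV$ is denoted by $\Pi_\cV$.
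\end{Definition}

Symplectic MOR inserts $x\approx Vx_{\mathrm r}$ into $\dot x=\J\nabla\mathcal H(x)$ and multiplies by $V^+$. The result is a Hamiltonian system with Hamiltonian $x_{\mathrm r}\mapsto\mathcal H(Vx_{\mathrm r})$ \cite{PM}.

A subspace $\cV$ is symplectic exactly if the form is non-degenerate on it, that is, if $\cV\cap\J\cV^\perp=\{0\}$. Hence $\cV$ is symplectic if and only if $\cV^\perp$ is. The projection $P_\cV$ has range $\cV$ and kernel $\J\cV^\perp$. For any basis matrices $U$ of $\cV$ and $S$ of $\cV^\perp$, this gives
\begin{equation}\label{eq:P}
P_\cV=U(U^\T\J U)^{-1}U^\T\J,\qquad I-P_\cV=\J S(S^\T\J S)^{-1}S^\T .
\end{equation}
The symplectic projections of rank $2k$ form a closed set, since they are the solutions of $P^2=P$, $P^\T\J=\J P$ and $\trace P=2k$.

\subsection{Obliqueness of a symplectic projection}

\begin{Definition}[Obliqueness]
Let $U$ be an orthonormal basis matrix of a $2k$-dimensional symplectic subspace $\cV$. The singular values of $U^\T\J U$ lie in $(0,1]$ and occur in pairs. We denote their reciprocals, one for each pair, by $\kappa_1(\cV)\ge\dots\ge\kappa_k(\cV)\ge1$ and put $\kappa_{k+1}(\cV)=1$. The obliqueness of $\cV$ is $\kappa(\cV)=\kappa_1(\cV)$.
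\end{Definition}

By \eqref{eq:P}, we have $\kappa(\cV)=\norm{VV^+}\le\norm{V}^2$ for every symplectic ROB $V$ of $\cV$. The numbers $1/\kappa_j$ are the cosines of the K\"ahler angles of $\cV$. The corresponding normal form is classical, and we prove the version that we need.

\begin{Proposition}[Block structure]\label{prop:blocks}
Let $\cV$ be symplectic of dimension $2k$, and write $\kappa_j=\kappa_j(\cV)$, $c_j=1/\kappa_j$ and $s_j=(1-c_j^2)^{1/2}$. There is an orthogonal decomposition $\R^{2n}=\cB_0\oplus\dots\oplus\cB_k$ into $\J$-invariant subspaces such that $\cV=\cV_1\oplus\dots\oplus\cV_k$ with planes $\cV_j\subset\cB_j$, and the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa_j=1$, then $\cB_j=\cV_j$. Otherwise, the complexification of $\cB_j$ has an orthonormal basis $f_j,g_j,\bar f_j,\bar g_j$ such that $f_j,\bar f_j$ span the complexification of $\cV_j$ and $\iu\J$ is represented by
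\[
\diag(K_j,-K_j),\qquad K_j=\begin{bmatrix}-c_j&s_j\\ s_j&c_j\end{bmatrix}.
\]
\item Let $x\in\R^{2n}$ have the component $x_0$ in $\cB_0$. Put $d_j^2=2|g_j^*x|^2$ if $\kappa_j>1$ and $d_j=0$ otherwise. Then
\begin{equation}\label{eq:blockerr}
\norm{(I-\Pi_\cV)x}^2=\norm{x_0}^2+\sum_{j=1}^kd_j^2,\qquad
\norm{(I-P_\cV)x}^2=\norm{x_0}^2+\sum_{j=1}^k\kappa_j^2d_j^2 .
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
The real Schur form of $U^\T\J U$ provides an orthonormal basis $a_1,b_1,\dots,a_k,b_k$ of $\cV$ such that $a_j^\T\J b_j=c_j$ and the planes $\cV_j=\spn\{a_j,b_j\}$ are mutually $\J$-orthogonal. The spaces $\cB_j=\cV_j+\J\cV_j$ are therefore mutually orthogonal and $\J$-invariant. Let $\cB_0$ be the orthogonal complement of their sum.

If $c_j=1$, then $a_j=\J b_j$ and $\cB_j=\cV_j$. Otherwise, put $f_j=(a_j+\iu b_j)/\sqrt2$. By \eqref{eq:ab}, we have $\iu\J f_j=-c_jf_j+s_jg_j$ with a unit vector $g_j\perp f_j$. A second application of $\iu\J$ gives $\iu\J g_j=s_jf_j+c_jg_j$. Since $f_j^\T f_j=f_j^\T\J f_j=0$, the space $\spn\{f_j,\J f_j\}$ is orthogonal to its conjugate. Conjugation changes the sign of $\iu\J$, and (i) follows.

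An orthonormal basis of $\cB_0$ and the vectors $\sqrt2\operatorname{Re}g_j$, $\sqrt2\operatorname{Im}g_j$ together form an orthonormal basis matrix $S$ of $\cV^\perp$. The matrix $S^\T\J S$ is block diagonal, with an orthogonal block for $\cB_0$ and further blocks $-c_j\J_2$. Thus (ii) follows from \eqref{eq:P}.
\end{proof}

In particular, $\norm{I-P_\cV}=\kappa(\cV)$ for $k<n$. The obliqueness is thus the largest factor by which the projection error of a state can exceed its distance to $\cV$. Moreover, the vectors $\sqrt{\kappa_j}\,a_j$ and $\sqrt{\kappa_j}\,b_j$ form a symplectic ROB $V$ with $\norm{V}^2=\kappa(\cV)$. So $\cV$ has a symplectic, orthonormal ROB if and only if $\kappa(\cV)=1$, which is equivalent to $\J\cV=\cV$.

\section{Symplectic basis generation with bounded obliqueness}\label{sec:psd}

Throughout this section, $X\in\R^{2n\times\ns}$ is an arbitrary matrix of snapshots.

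\begin{Definition}[Proper Symplectic Decomposition \cite{PM}]
The PSD is the problem of minimizing
\[
E(\cV)=\Fnorm{(I-P_\cV)X}^2=\Fnorm{(I-VV^+)X}^2
\]
over the symplectic subspaces of dimension $2k$. We also use the orthogonal projection error $E^\perp(\cV)=\Fnorm{(I-\Pi_\cV)X}^2\le E(\cV)$.
\end{Definition}

We recall the two methods studied in \cite{BBH}. The matrix $L=[I_n\ \ \iu I_n]$ defines a real-linear isometry of $\R^{2n}$ onto $\C^n$ with $L\J=-\iu L$. The \emph{PSD Complex SVD} returns the preimage in $\R^{2n}$ of the span of $k$ leading left-singular vectors of $LX$. It minimizes $E$ subject to $\kappa(\cV)=1$.

We need the \emph{PSD SVD-like decomposition} only for $\rank X=2n$. In this case, \cite{Xu} gives
\begin{equation}\label{eq:svdlike}
X=S\,[\diag(\Sigma,\Sigma)\ \ 0]\,Q,\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_n),\quad\sigma_1\ge\dots\ge\sigma_n>0,
\end{equation}
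with $S$ symplectic and $Q$ orthogonal. The method keeps the $k$ pairs $Se_j,Se_{n+j}$ with the largest weights $\sigma_j^2(\norm{Se_j}^2+\norm{Se_{n+j}}^2)$. Its error $E$ is the sum of the other weights \cite{BBH}.

\subsection{Basis generation from a Hermitian eigenvalue problem}

For $\gamma\ge1$, we define the Hermitian matrices
\[
G=I+\iu\gamma\J,\qquad H=X^\T GX=X^\T X+\iu\gamma X^\T\J X .
\]
The eigenvalues of $G$ are $1+\gamma>0$ and $1-\gamma\le0$, each of multiplicity $n$. Let $\lambda_1\ge\dots\ge\lambda_{\ns}$ be the eigenvalues of $H$, with orthonormal eigenvectors $y_j$, and let $p\le n$ be the number of positive ones. The vectors $z_j=Xy_j$ satisfy
\begin{equation}\label{eq:z}
z_i^*Gz_j=\lambda_j\delta_{ij}.
\end{equation}
We put $\lambda_j^+=\lambda_j$ for $j\le p$ and $\lambda_j^+=0$ for all $j>p$. The sum of the neglected positive eigenvalues is
\[
T_k^\gamma=\sum_{j>k}\lambda_j^+ .
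\]
The vectors $z_j$ are complex. We turn them into real vectors by projecting along a subspace on which $G$ is non-positive.

\begin{Definition}[$\gamma$-PSD]\label{def:method}
The $\gamma$-PSD of $X$ consists of three steps.
\begin{enumerate}[label=(\roman*)]
\item Choose an $n$-dimensional subspace $\cN\subset\C^{2n}$ that contains all $z_j$ with $j>p$ and satisfies
\[
z^*Gz\le0,\qquad z_1^*Gz=\dots=z_p^*Gz=0\qquad\text{for all }z\in\cN .
\]
\item Put $\cM_k=\cN\oplus\spn\{z_1,\dots,z_k\}$ for $0\le k\le p$. Continue with any chain $\cM_p\subset\dots\subset\cM_n=\C^{2n}$ of complex subspaces with $\dim\cM_k=n+k$.
\item Return the reduced spaces $\cV_k^\gamma=\cM_k\cap\R^{2n}$ for $1\le k\le n$.
\end{enumerate}
\end{Definition}

The sum in (ii) is direct because $G$ is positive definite on $\spn\{z_1,\dots,z_p\}$. The spaces $\cV_k^\gamma$ are nested by construction. All results below hold for every admissible choice in (i) and (ii).

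\begin{Proposition}[Existence of $\cN$]\label{prop:N}
A subspace $\cN$ as in Definition~\ref{def:method} always exists. If $\gamma>1$ and $\rank X=2n$, then $p=n$ and $\cN=\spn\{z_j:\lambda_j<0\}$.
\end{Proposition}

\begin{proof}
For $\gamma=1$, we have $G\succeq0$ and take $\cN=\ker G$. Let $\gamma>1$. The $G$-orthogonal complement of $\spn\{z_1,\dots,z_p\}$ has coordinates $(\xi_+,\xi_-)\in\C^{n-p}\times\C^n$ in which the form of $G$ is $\norm{\xi_+}^2-\norm{\xi_-}^2$. By \eqref{eq:z}, the span of the $z_j$ with $j>p$ lies in this complement, and the form is non-positive on it. This span is therefore the graph of a linear contraction $\xi_-\mapsto\xi_+$ defined on a subspace of $\C^n$. We extend the contraction by zero on the orthogonal complement of its domain and let $\cN$ be the graph of the extension.

If $\rank X=2n$, then $H$ has $n$ positive and $n$ negative eigenvalues by Sylvester's law of inertia. The $n$ vectors $z_j$ with $\lambda_j<0$ are independent by \eqref{eq:z}, so they span $\cN$.
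\end{proof}

The next proposition shows that the construction yields symplectic spaces. It controls both their obliqueness and their error.

\begin{Proposition}[Upper bound by neglected eigenvalues]\label{prop:upper}
The space $\cV=\cV_k^\gamma$ is symplectic of dimension $2k$ and satisfies $\kappa(\cV)\le\gamma$. For all $y\in\R^{\ns}$,
\begin{equation}\label{eq:pointwise}
\norm{(I-P_\cV)Xy}^2\le\sum_{j=k+1}^p\lambda_j|y_j^*y|^2 .
\end{equation}
In particular, $E(\cV)\le T_k^\gamma$ and $\norm{(I-P_\cV)X}^2\le\lambda_{k+1}^+$. For $\gamma=1$, the space $\cV$ is that of the PSD Complex SVD.
\end{Proposition}

\begin{proof}
The two error bounds follow from \eqref{eq:pointwise} by summing over $y=e_1,\dots,e_{\ns}$ and by maximizing over unit vectors $y$, respectively.

For $\gamma=1$, we have $G=L^*L$, $\cN=\ker L$ and $H=(LX)^*LX$. The vectors $Lz_j/\sqrt{\lambda_j}$ with $j\le p$ are the leading left-singular vectors of $LX$, and $\cV$ is the real preimage of $L\cM_k$. This space is $\J$-invariant, so $P_\cV=\Pi_\cV$. The SVD of $LX$ gives \eqref{eq:pointwise} with equality.

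The case $k=n$ is trivial. For $\gamma>1$ and $k<n$, we prove in turn (i) the dimension, (ii) the symplecticity and the bound on the obliqueness, and (iii) the estimate \eqref{eq:pointwise}.

(i) A real vector $x$ satisfies $x^*Gx=\norm{x}^2$, so $\cN\cap\R^{2n}=\{0\}$. Counting real dimensions gives $\C^{2n}=\R^{2n}\oplus\cN$ as real vector spaces. Since $\cN\subset\cM_k$, it follows that $\cM_k=\cV\oplus\cN$ and $\dim\cV=2k$.

(ii) We first show that
\[
G^{-1}=\frac{\iu\gamma\J-I}{\gamma^2-1}
\]
is positive semidefinite on $\cN^\perp$. Suppose that $w\in\cN^\perp$ and $w^*G^{-1}w<0$. Then $z=G^{-1}w$ is $G$-orthogonal to $\cN$ and satisfies $z^*Gz<0$. Hence $z\notin\cN$, and $G$ is non-positive on the $(n+1)$-dimensional space $\cN+\C z$. This is impossible, because $G$ has $n$ positive eigenvalues.

Let $\cW=\cM_k^\perp\subset\cN^\perp$. If $w=a-\iu b\in\cW$ with real $a,b$, then $a$ and $b$ lie in $\cV^\perp\subset\R^{2n}$. By \eqref{eq:ab},
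\begin{equation}\label{eq:tame}
0\le w^*G^{-1}w=\frac{2\gamma\,a^\T\J b-\norm{a}^2-\norm{b}^2}{\gamma^2-1}.
\end{equation}
In particular, $a=0$ forces $b=0$. The real-linear map $w\mapsto a$ from $\cW$ to $\cV^\perp$ is thus injective. Both spaces have real dimension $2(n-k)$, so it is bijective. For each unit vector $a\in\cV^\perp$, we obtain $b\in\cV^\perp$ with $a-\iu b\in\cW$ and
\begin{equation}\label{eq:t}
t:=a^\T\J b\ge\frac{1+\norm{b}^2}{2\gamma}\ge\frac{\norm{b}}{\gamma},\qquad 0<t\le\norm{b}.
\end{equation}
Let $S$ be an orthonormal basis matrix of $\cV^\perp$. By \eqref{eq:t}, the smallest singular value of $S^\T\J S$ is at least $1/\gamma$. Hence $\cV^\perp$ and $\cV$ are symplectic, and \eqref{eq:P} gives $\kappa(\cV)=\norm{I-P_\cV}\le\gamma$.

(iii) Put $x=Xy$ and $z=\sum_{j=k+1}^p(y_j^*y)z_j$, where an empty sum is zero. Then $x-z\in\cM_k$ and $Gz\in\cW$, and $z^*Gz$ is the right-hand side of \eqref{eq:pointwise}.

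Write $(I-P_\cV)x=\alpha\J a$ with $\alpha\ge0$ and a unit vector $a\in\cV^\perp$. Choose $w=a-\iu b\in\cW$ and $t$ as in \eqref{eq:t}. Both $x-z$ and $P_\cV x$ lie in $\cM_k$, so
\[
w^*z=w^*x=\alpha(a+\iu b)^\T\J a=-\iu\alpha t .
\]
The Cauchy--Schwarz inequality for the semidefinite form $G^{-1}$ on $\cW$, applied to $w$ and $Gz$, yields
\[
\alpha^2t^2\le(w^*G^{-1}w)\,(z^*Gz).
\]
From \eqref{eq:tame} and $\norm{b}\ge t$, we get
\[
w^*G^{-1}w\le\frac{2\gamma t-1-t^2}{\gamma^2-1}=t^2-\frac{(\gamma t-1)^2}{\gamma^2-1}\le t^2 .
\]
Since $t>0$, we conclude that $\alpha^2\le z^*Gz$, which is \eqref{eq:pointwise}.
\end{proof}

\begin{Remark}[Computation]
Let $n'=\min\{n,\ns\}$ and $k\le n'$. A thin QR decomposition of $LX$ gives $X=ZX'$ with a symplectic, orthonormal $Z\in\R^{2n\times2n'}$. We may apply Definition~\ref{def:method} to $X'$ and multiply the result by $Z$. This amounts to an admissible choice for $X$, in which $\cN$ is completed by the $(1-\gamma)$-eigenspace of $G$ in the orthogonal complement of the range of $Z$. The space $\cN$ is constructed in Proposition~\ref{prop:N}, step (iii) is a real null space computation, and the Schur form in Proposition~\ref{prop:blocks} supplies a symplectic ROB with $\norm{V}^2\le\gamma$. With the usual cubic count for dense factorizations, the cost is $O(n\ns^2+\ns^3)$.
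\end{Remark}

\begin{Remark}[The limit $\gamma\to\infty$]
Let $\rank X=2n$ and $\sigma_k>\sigma_{k+1}$ in \eqref{eq:svdlike}. The matrix $H/\gamma$ tends to $\iu X^\T\J X$. The eigenvectors of this limit for the eigenvalues $\pm\sigma_j^2$ can be chosen such that $X$ maps them to multiples of $S(e_j\mp\iu e_{n+j})$. By continuity of separated spectral subspaces, $\cV_k^\gamma$ tends to $\spn\{Se_j,Se_{n+j}:j\le k\}$. The $\gamma$-PSD thus connects the Complex SVD to the SVD-like decomposition with unweighted selection.
\end{Remark}

\subsection{Quasi-optimality among non-orthonormal ROBs}

We now show that the same eigenvalues bound the error of every competing ROB from below. For $1\le\kappa<\gamma$, we define
\begin{equation}\label{eq:rho}
\rho(\gamma,\kappa)=\max\Big\{\frac{\gamma+1}{2},\ \frac{\gamma^2-1}{2\kappa(\gamma-\kappa)}\Big\},\qquad
\rho^\perp(\gamma,\kappa)=\frac{\kappa(\gamma^2-1)}{2(\gamma-\kappa)},
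\end{equation}
and we set $\rho(1,1)=\rho^\perp(1,1)=1$. For later use, we allow $r$ planes of the competitor to be arbitrarily oblique.

\begin{Proposition}[Lower bound by neglected eigenvalues]\label{prop:lower}
Let $1\le\kappa<\gamma$ or $\kappa=\gamma=1$. Let $\cV$ be symplectic of dimension $2k$ with $\kappa_{r+1}(\cV)\le\kappa$ for some $0\le r\le k$. Then
\[
T_{k+r}^\gamma\le\rho(\gamma,\kappa)E(\cV),\qquad
T_{k+r}^\gamma\le\rho^\perp(\gamma,\kappa)E^\perp(\cV),\qquad
\lambda_{k+r+1}^+\le2\rho(\gamma,\kappa)\norm{(I-P_\cV)X}^2 .
\]
\end{Proposition}

\begin{proof}
We (i) bound $G$ by the sum of a low-rank matrix and a remainder, (ii) compare the remainder with the projection errors, and (iii) apply Weyl's inequality.

(i) The complexified blocks of Proposition~\ref{prop:blocks} are invariant under $G$. On each of them, the eigenvalues $1+\gamma$ and $1-\gamma$ have equal multiplicity. We distinguish four cases.
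\begin{itemize}
\item On $\cB_0$, we have $G\preceq(1+\gamma)\Pi_+$, where $\Pi_+=\frac12(I+\iu\J)\Pi_{\cB_0}$.
\item On $\cB_j$ with $1\le j\le r$, we bound $G$ by its positive part, which has rank at most two.
\item On $\cB_j$ with $j>r$ and $\kappa_j=1$, the positive part has rank one.
\item Let $j>r$ and $\kappa_j>1$, so that $\gamma c_j>1$. On $\spn\{\bar f_j,\bar g_j\}$, the positive part of $G$ has rank one. On $\spn\{f_j,g_j\}$, we have $G\preceq\beta_jg_jg_j^*$ with $\beta_j=(\gamma^2-1)/(\gamma c_j-1)$, because
\[
\begin{bmatrix}0&0\\0&\beta_j\end{bmatrix}-(I_2+\gamma K_j)
=\begin{bmatrix}\gamma c_j-1&-\gamma s_j\\-\gamma s_j&\gamma^2s_j^2/(\gamma c_j-1)\end{bmatrix}\succeq0 .
\]
\end{itemize}
Altogether, there is a matrix $R\succeq0$ of rank at most $k+r$ with
\begin{equation}\label{eq:RF}
G\preceq R+F,\qquad F=(1+\gamma)\Pi_++\sum_{j>r,\ \kappa_j>1}\beta_jg_jg_j^*\succeq0 .
\end{equation}

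(ii) For real $x$, the notation of Proposition~\ref{prop:blocks} gives
\[
x^\T Fx=\frac{\gamma+1}{2}\norm{x_0}^2+\sum_{j>r,\ \kappa_j>1}\frac{\gamma^2-1}{2\kappa_j(\gamma-\kappa_j)}\,\kappa_j^2d_j^2 .
\]
The sum is empty if $\kappa=1$. For $\kappa<\gamma$, the concave function $t\mapsto t(\gamma-t)$ takes its minimum on $[1,\kappa]$ at an endpoint, and $t\mapsto t/(\gamma-t)$ is increasing there. A comparison with \eqref{eq:blockerr} therefore shows
\begin{equation}\label{eq:Fx}
x^\T Fx\le\rho(\gamma,\kappa)\norm{(I-P_\cV)x}^2,\qquad x^\T Fx\le\rho^\perp(\gamma,\kappa)\norm{(I-\Pi_\cV)x}^2 .
\end{equation}

(iii) Put $A=X^\T FX\succeq0$. By \eqref{eq:RF}, we have $H\preceq X^\T RX+A$. Weyl's inequality gives $\lambda_{k+r+j}^+\le\lambda_j(A)$ for $1\le j\le\ns$, where $\lambda_j(A)$ is the $j$-th largest eigenvalue of $A$. Hence $T_{k+r}^\gamma\le\trace A$. Summing \eqref{eq:Fx} over the snapshots proves the first two claims. The matrix $\bar A$ is also positive semidefinite, so
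\[
\lambda_1(A)\le\lambda_1(A+\bar A)=2\max\{y^\T Ay: y\in\R^{\ns},\ \norm{y}=1\}.
\]
The third claim follows from \eqref{eq:Fx} with $x=Xy$.
\end{proof}

Combining the two bounds gives the main result.

\begin{Proposition}[Quasi-optimality of the $\gamma$-PSD]\label{prop:main}
Let $\kappa\ge1$, $X\in\R^{2n\times\ns}$ and $1\le k\le n$. Let $V\in\R^{2n\times2k}$ be any symplectic ROB with $\norm{VV^+}\le\kappa$, and let $\widehat V\in\R^{2n\times2k}$ be a symplectic ROB of $\cV_k^\gamma$.
\begin{enumerate}[label=(\roman*)]
\item For $\gamma=\kappa+\min\{1,\sqrt{\kappa^2-1}\}$, we have $\norm{\widehat V\widehat V^+}\le\gamma\le\kappa+1$ and
\begin{align*}
\Fnorm{(I-\widehat V\widehat V^+)X}^2&\le C(\kappa)\,\Fnorm{(I-VV^+)X}^2,\\
\norm{(I-\widehat V\widehat V^+)X}^2&\le 2C(\kappa)\,\norm{(I-VV^+)X}^2,
\end{align*}
where $C(\kappa)\le1+\kappa/2$ is given by \eqref{eq:C}.
\item For $\gamma=\kappa+\sqrt{\kappa^2-1}$, we have $\norm{\widehat V\widehat V^+}\le\gamma<2\kappa$ and
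\[
\Fnorm{(I-\widehat V\widehat V^+)X}^2\le\kappa\gamma\,E^\perp(\colspan V)\le2\kappa^2E^\perp(\colspan V).
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
We apply Proposition~\ref{prop:upper} and then Proposition~\ref{prop:lower} with $r=0$. It remains to evaluate the constants, which is immediate for $\kappa=1$. Let $\kappa>1$. The identity
\begin{equation}\label{eq:switch}
\kappa(\gamma-\kappa)-(\gamma-1)=(\kappa-1)(\gamma-\kappa-1)
\end{equation}
shows that the maximum in \eqref{eq:rho} is the first entry if $\gamma\ge\kappa+1$ and the second if $\gamma\le\kappa+1$. Thus $\gamma=\kappa+1$ gives $\rho=1+\kappa/2$.

For $\gamma=\kappa+\sqrt{\kappa^2-1}$, we have $\gamma^2-1=2\gamma(\gamma-\kappa)$. This gives $\rho^\perp=\kappa\gamma$. If $\kappa\le\sqrt2$, it also gives $\rho=\gamma/\kappa=1+\sqrt{1-\kappa^{-2}}$. Finally, $\sqrt{1-\kappa^{-2}}\le\kappa/2$ is equivalent to $(\kappa^2-2)^2\ge0$.
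\end{proof}

For $\kappa=1$, the first estimate is the optimality of the PSD Complex SVD from \cite{BBH}. If no value of $\kappa$ is prescribed, one can try several values of $\gamma$ and compare the errors. Powers of two suffice.

\begin{Corollary}[Comparison with all symplectic ROBs]
For every symplectic subspace $\cV$ of dimension $2k$, there is $\gamma\in\{2,4,8,\dots\}$ with $\gamma<2\kappa(\cV)+2$ and
\[
E(\cV_k^\gamma)\le\big(\kappa(\cV)+\tfrac32\big)E(\cV).
\]
\end{Corollary}

\begin{proof}
Take the power of two in $[\kappa(\cV)+1,2\kappa(\cV)+2)$. Then $\rho(\gamma,\kappa(\cV))=(\gamma+1)/2$ by \eqref{eq:switch}, and Propositions~\ref{prop:upper} and~\ref{prop:lower} apply.
\end{proof}

\begin{Remark}[Related ideas]
The extension of a semidefinite subspace through a contraction in Proposition~\ref{prop:N} is a standard tool of indefinite linear algebra \cite{GLR}. Step (ii) of Proposition~\ref{prop:upper} is a quantitative form of the fact that a complex subspace is symplectic if the complex structure is tamed by the symplectic form \cite{MS}. Proposition~\ref{prop:lower} is in the spirit of the trace minimization principles for Hermitian pencils \cite{KV} and for symplectic eigenvalues \cite{BJ,SS}. The latter are governed by the form $\iu\J$. Here, the shift to $I+\iu\gamma\J$ is what controls the obliqueness.
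\end{Remark}

\subsection{Interplay of obliqueness and basis size}

A competitor may owe a large obliqueness to only a few of its planes. Each such plane can be removed from the constant at the price of two more columns.

\begin{Corollary}[Additional columns]\label{cor:extra}
Let $\cV$ be symplectic of dimension $2k$, let $0\le r\le\min\{k,n-k\}$ and let $\kappa\ge\kappa_{r+1}(\cV)$. With $\gamma$ as in Proposition~\ref{prop:main}(i),
\[
E(\cV_{k+r}^\gamma)\le C(\kappa)E(\cV).
\]
\end{Corollary}

\begin{proof}
Propositions~\ref{prop:upper} and~\ref{prop:lower} give $E(\cV_{k+r}^\gamma)\le T_{k+r}^\gamma\le\rho(\gamma,\kappa)E(\cV)$, and $\rho(\gamma,\kappa)=C(\kappa)$.
\end{proof}

For $r=k$, we may always take $\kappa=1$. This recovers the result of \cite{BBH} that an orthonormal, symplectic ROB with $4k$ columns can match any symplectic ROB with $2k$ columns.

\section{Examples and sharpness}\label{sec:ex}

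We examine the existing methods, then the $\gamma$-PSD, and finally all methods with nested spaces. All examples are analytic.

\subsection{PSD Complex SVD and PSD SVD-like decomposition}

Let $\kappa>1$, and let $X$ be a basis matrix of a symplectic subspace $\cV$ with $1<\kappa(\cV)\le\kappa$. Then $E(\cV)=0$. The Complex SVD space of the same dimension is $\J$-invariant, so it differs from $\cV$ and has positive error. Hence the Complex SVD has no finite quasi-optimality factor for any $\kappa>1$.

The PSD SVD-like decomposition has no finite factor even for $\kappa=1$. Let $n=2$, $k=1$, $t>0$ and
\[
X=S\diag(2,1,2,1),\qquad S=\diag(A,A^{-\T}),\qquad A=\frac1{\sqrt2}\begin{bmatrix}t&-t\\1&1\end{bmatrix}.
\]
This is a decomposition \eqref{eq:svdlike}. Every such decomposition of $X$ yields the same two planes $\spn\{Se_j,Se_{2+j}\}$, since they are the real invariant subspaces of $XX^\T\J$ for the eigenvalues $\pm4\iu$ and $\pm\iu$. The method therefore has the error
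\[
\norm{Se_2}^2+\norm{Se_4}^2=\tfrac12(t+1/t)^2,
\]
which is unbounded in $t$. The orthonormal, symplectic ROB $[e_1\ e_3]$ has the error $5$ for all $t$. In particular, the PSD SVD-like decomposition is not globally optimal.

\subsection{Worst case of the $\gamma$-PSD}

\begin{Proposition}[Sharpness of the constants]\label{prop:sharp}
Let $\kappa\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every $\gamma>\kappa$, the number $\rho(\gamma,\kappa)$ is the least constant $C$ such that $E(\cV_k^\gamma)\le CE(\cV)$ for all $n$, $k$, $X$ and all $2k$-dimensional symplectic $\cV$ with $\kappa(\cV)\le\kappa$. In particular, $C(\kappa)$ is the exact worst-case factor in the first estimate of Proposition~\ref{prop:main}(i).
\item No basis generation technique satisfies the error bound of Proposition~\ref{prop:main}(ii) with a constant below $\kappa^2$.
\end{enumerate}
\end{Proposition}

\begin{proof}
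For $t\ge1$, put $c=1/t$, $s=\sqrt{1-c^2}$ and $\cV_1=\spn\{e_1,ce_3+se_2\}\subset\R^4$. This plane has obliqueness $t$. Let $f,g,\bar f,\bar g$ and $K$ be as in Proposition~\ref{prop:blocks}. For $t=1$, the same representation of $\iu\J$ holds with $f=(e_1+\iu e_3)/\sqrt2$ and $g=(e_2-\iu e_4)/\sqrt2$. For $\ell,b>0$, we define
\[
X_1=\ell\,\Pi_{\cV_1}+\sqrt b\,(I_4-\Pi_{\cV_1}).
\]
By \eqref{eq:blockerr}, we have $\Fnorm{(I-P_{\cV_1})X_1}^2=2bt^2$.

(i) Choose $t\in\{1,\kappa\}$ such that $\beta=(\gamma^2-1)/(\gamma c-1)$ satisfies $\beta/(2t^2)=\rho(\gamma,\kappa)$. Fix $\delta>0$ and put $b=(1+\delta)/\beta$. On the symplectic direct sum $\R^4\oplus\R^2$, we take $k=2$ and $X=X_1\oplus\diag(1,\varepsilon)$ with $\varepsilon>0$. With $D=\diag(\ell,\sqrt b)$, the matrix $H$ is unitarily equivalent to
\[
D(I_2+\gamma K)D\ \oplus\ D(I_2-\gamma K)D\ \oplus\ \begin{bmatrix}1&\iu\gamma\varepsilon\\-\iu\gamma\varepsilon&\varepsilon^2\end{bmatrix}.
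\]
Each block has a negative determinant and hence one eigenvalue of each sign. The first block has determinant $-\ell^2b(\gamma^2-1)$ and trace $-\ell^2(\gamma c-1)+O(1)$. Its positive eigenvalue therefore tends to $b\beta=1+\delta$ as $\ell\to\infty$. The positive eigenvalue of the second block tends to infinity. That of the third block tends to $1$ as $\varepsilon\to0$.

For large $\ell$ and small $\varepsilon$, the two largest eigenvalues thus belong to the first two blocks. Then $\cM_2$ contains $\C^4\oplus\{0\}$, so $\cV_2^\gamma=\R^4\oplus\{0\}$ and $E(\cV_2^\gamma)\ge1$. The competitor $\cV_1\oplus\R^2$ has obliqueness $t\le\kappa$ and error $2bt^2=(1+\delta)/\rho(\gamma,\kappa)$. Letting $\delta\to0$ proves the claim for $\gamma>\kappa$. The remaining value $C(1)=1$ is trivially sharp.

(ii) Take $t=\kappa$, $b=1$, $k=1$ and $X=X_1$, so that $E^\perp(\cV_1)=2$. Suppose that for every $\ell\ge1$ some symplectic projection $P_\ell$ of rank two has error at most $2C$. The matrices $P_\ell$ are bounded, because $X_1\succeq I_4$. A limit point $P$ for $\ell\to\infty$ is a symplectic projection with $(I-P)\Pi_{\cV_1}=0$, so $P=P_{\cV_1}$. It follows that
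\[
2C\ge\Fnorm{(I-P_{\cV_1})(I-\Pi_{\cV_1})}^2=2\kappa^2.\qedhere
\]
\end{proof}

\subsection{A lower bound for all methods with nested spaces}

The Cotangent Lift and the Complex SVD \cite{PM}, the greedy procedure \cite{MH}, the PSD SVD-like decomposition \cite{BBH} and the $\gamma$-PSD all enlarge the reduced space as $k$ grows. We show that this property alone forces a loss of order $\kappa$. No bound is imposed on the cost of the method or on the obliqueness of the spaces it returns.

\begin{Proposition}[Linear growth is necessary]\label{prop:nested}
Let $\kappa>2$ and $0<C<\theta:=\kappa^2/(4(\kappa-1))$. There is a matrix $X\in\R^{12\times10}$ for which no symplectic subspaces $\cU_4\subset\cU_5$ of dimensions $8$ and $10$ satisfy
\begin{equation}\label{eq:nested}
E(\cU_k)\le C\inf\{E(\cV):\cV\text{ symplectic},\ \dim\cV=2k,\ \kappa(\cV)\le\kappa\}\qquad\text{for }k=4,5.
\end{equation}
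\end{Proposition}

\begin{proof}
We (i) construct the snapshots and two competitors, (ii) pass to a limit of nested spaces, and (iii) bound the error of this limit from below.

(i) Put $a=\sqrt{(\kappa-2)/\kappa}$ and
\[
\Gamma=\begin{bmatrix}1&a&0\\a&\kappa&1\\0&1&\kappa\end{bmatrix},\qquad
\Delta=\begin{bmatrix}1&a&0\\a&1&1\\0&1&1\end{bmatrix}.
\]
Then $\Gamma-\Delta=\diag(0,\kappa-1,\kappa-1)\succeq0$. The matrix $\Gamma+\Delta$ is positive definite, since eliminating its first and third variables leaves
\[
\kappa+1-2a^2-\frac4{\kappa+1}=\kappa-1+\frac4\kappa-\frac4{\kappa+1}>0 .
\]
Hence $\Gamma$ is positive definite, too. With $A_\pm=((\Gamma\pm\Delta)/2)^{1/2}$, we define
\[
\Phi=\begin{bmatrix}A_+\\A_-\end{bmatrix},\qquad\Psi=\begin{bmatrix}A_+\\-A_-\end{bmatrix},\qquad Y=\diag(\Phi,\Psi)\in\R^{12\times6},
\]
so that
\[
Y^\T Y=\begin{bmatrix}\Gamma&0\\0&\Gamma\end{bmatrix},\qquad Y^\T\J Y=\begin{bmatrix}0&\Delta\\-\Delta&0\end{bmatrix}.
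\]
For $j=1,2,3$, let
\[
\cS_j=\spn\{Ye_j,Ye_{3+j}\},\qquad X_j=Y(Y^\T Y)^{-1}[e_j\ \ e_{3+j}].
\]
The two vectors spanning $\cS_j$ are orthogonal, have squared norm $\Gamma_{jj}$ and have symplectic product $1$. The planes $\cS_1$ and $\cS_3$ are orthogonal and $\J$-orthogonal to each other. By \eqref{eq:P}, the spaces
\[
\cV_5=\cS_2^\perp,\qquad\cV_4=(\cS_1\oplus\cS_3)^\perp
\]
are thus symplectic with obliqueness $\kappa$.

Let $Z\in\R^{12\times6}$ be a basis matrix of $\ker Y^\T$. Fix $\varepsilon>0$ with $C(1+\kappa\varepsilon^2)<\theta$, and put
\[
X=[\ell Z\ \ X_1\ \ \varepsilon X_3],\qquad\ell\ge1 .
\]
The columns of $X$ form a basis of $\cV_5$. From \eqref{eq:P} and $Y^\T X_j=[e_j\ e_{3+j}]$, we obtain
\[
E(\cV_5)=0,\qquad E(\cV_4)=2+2\kappa\varepsilon^2 .
\]

(ii) Suppose that a nested pair with \eqref{eq:nested} exists for every $\ell\ge1$. Then $\cU_5=\cV_5$. The matrix $Q_\ell=I-P_{\cU_4}$ is the identity on $\J\cS_2$, because $\cS_2\subset\cU_4^\perp$. By \eqref{eq:nested}, the product $Q_\ell[Z\ X_1\ \varepsilon X_3]$ is bounded independently of $\ell$. Since $\R^{12}=\cV_5\oplus\J\cS_2$, the matrices $Q_\ell$ are bounded.

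A limit point for $\ell\to\infty$ has the form $Q=I-P_\cU$ with an $8$-dimensional symplectic subspace $\cU\subset\cV_5$. It satisfies
\begin{equation}\label{eq:limit}
QZ=0,\qquad\Fnorm{QX_1}^2\le C(2+2\kappa\varepsilon^2)<2\theta .
\end{equation}

(iii) The symplectic space $\cU^\perp$ has dimension four, and $\cS_2\subset\cU^\perp\subset\colspan(Y)$. It is therefore the $\J$-orthogonal sum of $\cS_2$ and a plane spanned by vectors
\[
u=Y\begin{bmatrix}\xi\\\eta\end{bmatrix},\qquad \tilde u=Y\begin{bmatrix}\tilde\xi\\\tilde\eta\end{bmatrix},\qquad
u^\T\J\tilde u=\xi^\T\Delta\tilde\eta-\tilde\xi^\T\Delta\eta=1 .
\]
The $\J$-orthogonality to $\cS_2$ means that $\xi,\eta,\tilde\xi,\tilde\eta$ lie in $\Xi=\{v\in\R^3:av_1+v_2+v_3=0\}$. The columns of $X_1$ are orthogonal to $\cS_2$, so \eqref{eq:P} gives
\[
QX_1=\J(\tilde uu^\T-u\tilde u^\T)X_1=\J\,[\xi_1\tilde u-\tilde\xi_1u\quad\eta_1\tilde u-\tilde\eta_1u].
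\]
In the last bracket, we keep only the lower half of the first column and the upper half of the second. With $\zeta=\xi_1\tilde\eta-\tilde\xi_1\eta\in\Xi$ and $\tilde\zeta=\tilde\eta_1\xi-\eta_1\tilde\xi\in\Xi$, this yields
\begin{equation}\label{eq:zeta}
\Fnorm{QX_1}^2\ge\zeta^\T\Gamma\zeta+\tilde\zeta^\T\Gamma\tilde\zeta .
\end{equation}

Define $\varphi(v)=v_1+a(v_2-v_3)$. On $\Xi$, this equals $(1+a^2)v_1+2av_2$. For $v,w\in\Xi$, we thus have
\[
v^\T\Delta w=(1+a^2)v_1w_1+a(v_1w_2+v_2w_1)=\tfrac12\big(v_1\varphi(w)+\varphi(v)w_1\big).
\]
Hence $u^\T\J\tilde u=1$ is equivalent to $\varphi(\zeta)+\varphi(\tilde\zeta)=2$.

Put $m=\kappa-1$, so that $a^2=(m-1)/(m+1)$ and $\theta=(m+1)^2/(4m)$. For $v\in\Xi$ and $d=v_2-v_3$, we find
\[
v^\T\Gamma v=v_1(v_1+ad)+\frac m2(a^2v_1^2+d^2)
=\theta\,(v_1+ad)^2+\frac{m^2+1}{4m}(av_1-d)^2\ge\theta\,\varphi(v)^2 .
\]
The second equality follows by comparing the coefficients of $v_1^2$, $v_1d$ and $d^2$. Inserting this bound into \eqref{eq:zeta} gives
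\[
\Fnorm{QX_1}^2\ge\theta\big(\varphi(\zeta)^2+\varphi(\tilde\zeta)^2\big)\ge2\theta,
\]
which contradicts \eqref{eq:limit}. So for some $\ell$, no nested pair satisfies \eqref{eq:nested}.
\end{proof}

\begin{Corollary}[Best factor for nested spaces]
Let $C_{\mathrm{nest}}(\kappa)$ be the infimum of all $C$ with the following property: every snapshot matrix admits nested symplectic spaces $\cU_1\subset\dots\subset\cU_n$ with $\dim\cU_k=2k$ such that \eqref{eq:nested} holds for all $1\le k\le n$. Then
\[
\tfrac49\,C(\kappa)\le C_{\mathrm{nest}}(\kappa)\le C(\kappa)\qquad\text{for all }\kappa\ge1 .
\]
\end{Corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:main}(i). For $\kappa>2$, the lower bound follows from Proposition~\ref{prop:nested} and
\[
\frac{C(\kappa)}{\theta}=2\Big(1+\frac1\kappa-\frac2{\kappa^2}\Big)\le\frac94 .
\]
For $\kappa\le2$, we have $C(\kappa)\le2$, so it suffices to show $C_{\mathrm{nest}}(\kappa)\ge1$. Take $X=I_{2n}$ and $k<n$. Every symplectic subspace of dimension $2k$ has error at least $2(n-k)$, and the $\J$-invariant ones attain this value.
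\end{proof}

\section{Summary and conclusions}\label{sec:end}

We extended the optimality of the PSD Complex SVD from orthonormal ROBs to a quasi-optimality result for symplectic ROBs of any prescribed obliqueness $\kappa$. The positive eigenvalues of $X^\T X+\iu\gamma X^\T\J X$ bound the error of the $\gamma$-PSD from above and the error of every competitor from below. The resulting factor $C(\kappa)\le1+\kappa/2$ holds for all snapshots and all basis sizes. It is exact for the method and lies within a factor $9/4$ of the best possible for nested spaces.

The $\gamma$-PSD does not in general compute an exact minimizer of the PSD, and our results concern the projection error rather than the error of the reduced dynamics. Two questions remain open. One is the exact value of $C_{\mathrm{nest}}(\kappa)$. The other is whether an efficient method that treats each basis size separately can achieve a factor sublinear in $\kappa$.

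\end{document}
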